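# THE PRICE OF AN UNRUN ARM: MINIMAX EXPONENTS FOR SWITCHING EXPERIMENTS IN OBSERVED ADDITIVE MARKOV SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two interventions change a Markov kernel additively, episodes that apply them separately can leave the value of their joint deployment unidentified. We determine what remains of this obstruction when the experimenter may switch arms adaptively at every step but never runs the joint arm. The system is finite, fully observed and restartable, and its channel strengths sum to at most its Dobrushin bound $\alpha$. With $n$ transitions and between $\omega(\log n)$ and $n^{o(1)}$ states, the minimax error is $n^{-\theta+o(1)}$. We compute $\theta$ for any number of channels and any family of permitted arms that includes the baseline and the single-channel arms. A finite queue defeats every adaptive experiment, and a nonadaptive experiment matches its exponent. For average reward and two channels of strengths $x,y$, the exponent is $1/2$ exactly when $4xy/(1-\alpha)^2\le1$. At long horizons, $1/\theta$ is asymptotic to the horizon times an entropy of the channel strengths. Under pairwise conflicts this is a scaled Körner graph entropy.

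## 1 INTRODUCTION

A controller can affect a system through its commands and through the resources it consumes. Anonymous (2027) asks whether the deployment in which both channels act can be evaluated from the three arms in which at most one acts. Let $\gamma$ be the discount, $\alpha$ a Dobrushin bound, and $H=1/(1-\gamma\alpha)$. With values normalized to $[0,1]$, Theorem 2 of that paper bounds the error of the additive prediction by

$$\gamma kH+4\gamma^2\varepsilon_C\varepsilon_UH^2, \tag{1}$$

where $\varepsilon_C,\varepsilon_U$ are the channel strengths and $k$ measures nonadditivity of the one-step kernel. Its Theorem 5 shows that, for weak channels, an error of the order of the second term survives unlimited data even when $k=0$.

That lower bound keeps one arm for a whole episode. Its example is resolved by turning on the first channel and later the second. This suggests that alternating the channels could replace running them together. *How well can the best switching experiment evaluate an arm that it never runs?*

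We answer this for fully observed, restartable systems whose strengths sum to at most $\alpha$, with $k$ no larger than the smallest strength. **First**, switching cannot improve the first term of (1), capped at one, by more than a constant factor. It replaces the second term by an error that vanishes polynomially in the sample size (Theorem 1). The exponent is exact when the number of states is superlogarithmic and subpolynomial in the sample size (Corollary 2). **Second**, for two additive channels and average reward, this exponent falls below $1/2$ precisely when the second term of (1) exceeds one (Corollary 3). The constant 4, known to be sharp for infinitesimal perturbations, therefore also locates a phase transition at finite perturbations. **Third**, for fixed strengths and a polynomial number of states, constant accuracy can require exponentially many transitions in $H$. The rate is governed by an entropy of the permitted arms (Corollary 4).

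## 2 Additive worlds and switching experiments

Fix $m\ge2$ channels with strengths $\varepsilon_1,\dots,\varepsilon_m>0$, and $\gamma,\alpha\in(0,1]$ with $\lambda:=\gamma\alpha<1$. Put $H=1/(1-\lambda)$ and $\underline\varepsilon=\min_{1\le i\le m}\varepsilon_i$. Throughout, assume

$$\sum_{i=1}^m\varepsilon_i\le\alpha,\qquad 0\le k\le\underline\varepsilon. \tag{2}$$

An *arm* is a vector $a\in\{0,1\}^m$. The baseline is $0$, the single-channel arms are $e_1,\dots,e_m$, and deployment is $\mathbf 1$. A *world* has at most $S$ states, an initial state $o$, a state reward $r\in[0,1]$, and a stochastic matrix $P_a$ for each arm. Writing $Q=P_{\mathbf 1}$, we require:

1. $P_a=P_0+\sum_ia_iA_i$ for $a\ne\mathbf 1$, and $Q=P_0+\sum_iA_i+K$ with $\frac12\|K(s,\cdot)\|_1\le k$ for all $s$.
2. Changing coordinate $i$ of the arm changes each row by at most $\varepsilon_i$ in total variation.
3. Any two rows of any $P_a$ are within $\alpha$ in total variation.

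For $m=2$, these are the hypotheses of (1). A world is *additive* if $K=0$. The deployment value is

$$j=dr,\qquad\text{where}\quad d=(1-\gamma)\delta_o+\gamma dQ. \tag{3}$$

The probability vector $d$ is unique because this map is a $\lambda$-contraction. Thus $j$ is $1-\gamma$ times the discounted return if $\gamma<1$, and the average reward if $\gamma=1$.

**Experiments.** A *design* is a set $\mathcal D$ of permitted arms that contains $0,e_1,\dots,e_m$ and excludes $\mathbf 1$. The experimenter knows the parameters, the state set, $o$ and $r$, and observes $n$ transitions. Before each one, the experimenter may restart at $o$ for free and may choose any arm of $\mathcal D$, using all earlier observations and private randomness. Define

$$R_n(S)=\inf_{\text{experiment},\ \hat\jmath}\ \sup_{\text{worlds}}\ \mathbb E|\hat\jmath-j|.$$

## 3 The minimax exponent

A point $w$ in the convex hull of $\mathcal D$ lists the probabilities with which a random permitted arm activates the channels. For $q>0$, let

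$$\Phi(q)=\min_{w\in\operatorname{conv}\mathcal D,\ w>0}\ \sum_{i=1}^m\varepsilon_i\,(w_i^{-q}-1),\qquad F(q)=\gamma^{1+q}\,[\alpha+\Phi(q)]. \tag{4}$$

If $F(1)\le1$, set $q_*=1$. Otherwise let $q_*$ be the unique root of $F(q)=1$ in $(0,1)$. Appendix A.1 justifies this definition. The exponent is

$$\theta=\frac{q_*}{1+q_*}\in(0,\tfrac12].$$

**Theorem 1** (Information limit under switching)**.** *Assume (2). Let $n\ge1$, $S\ge3$ and $\ell=\log(4n)$. Then*

$$\tfrac14\min\{1,\gamma kH\}\ \le\ R_n(S)\ \le\ 6\gamma kH+3\Delta^\theta,\qquad \Delta=\frac{10^4m^4H^5S^2\ell^5}{\underline\varepsilon\,n}. \tag{5}$$

*The upper bound holds for a nonadaptive experiment. If $S\ge2+H\ell$, then two additive worlds force*

$$R_n(S)\ \ge\ \frac14\left(\frac{\gamma^2\underline\varepsilon^2}{16\,n}\,\exp\Big[-\frac{H\ell^2}{S-2}\Big]\right)^{\theta}. \tag{6}$$

The factors outside the powers $\theta$ are absolute constants. The bounds therefore remain informative when the horizon grows and $\theta$ tends to zero.

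**Construction.** From now on, $w$ denotes the minimizer in (4) at $q_*$. Add a label $0$ with $\varepsilon_0=\alpha-\sum_{i\ge1}\varepsilon_i$, $w_0=1$, and $a_0=1$ for every arm. Put

$$\zeta_i=(\gamma/w_i)^{1+q_*},\qquad L=S-2,\qquad \eta=\ell/L,\qquad b_i=\lfloor\eta^{-1}\log\zeta_i\rfloor. \tag{7}$$

When $\theta<1/2$, the two hard worlds are queues. Their states are levels $0,\dots,L-1$ of reward $1/2$ and two states $+,-$ of rewards $1,0$. The initial state is level $0$. At level $s$ under arm $a$, draw label $i\in\{0,\dots,m\}$ with probability $\varepsilon_i$, and no label with probability $1-\alpha$.

- If label $i$ is drawn and $a_i=1$, move to $\max\{s+b_i,0\}$. If this is at least $L$, the queue *overflows*, to $+$ in one world and to $-$ in the other.
- If $a_i=0$ or no label is drawn, move to level $0$.

Under every arm, the states $\pm$ persist with probability $\alpha$ and otherwise return to $0$.

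The increments come from the optimality conditions of (4). They ensure that no permitted arm increases the expected value of $e^{\eta s}$ by more than one. Overflow is therefore rare for every switching rule. Deployment keeps all channels on and gives the overflow state mass about $n^{-\theta}$.

**Estimator.** Each episode draws independent arms with mean $w$ for a prescribed number of steps. It ends with one probe of the baseline or of a single channel. The probes estimate the rows of $P_0+\sum_iA_i$. A linear program then finds a stochastic matrix with Dobrushin coefficient at most $\alpha$ that fits these estimates, and we report its value. No coverage assumption is needed, because additivity itself forces the required coverage (Lemmas 5 and 6).

**Corollary 2** (Exact exponent and the role of state count)**.** *Fix the design and parameters satisfying (2), with $k=0$, and let $n\to\infty$.*

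1. *If $S/\log n\to\infty$ and $S=n^{o(1)}$, then $R_n(S)=n^{-\theta+o(1)}$.*
2. *If $3\le S=o(\log n)$, then $R_n(S)=n^{-1/2+o(1)}$.*

In particular, no family with a bounded number of states can exhibit an exponent below $1/2$.

## 4 Thresholds, entropy, and deployment decisions

For the original three-arm design, the optimization has a closed form.

**Corollary 3** (Exact parametric region)**.** *Let $m=2$, with strengths $x,y>0$ and $x+y\le\alpha$. Then $\theta=1/2$ if and only if*

$$\gamma^2\big(\alpha+2\sqrt{xy}\big)\le1. \tag{8}$$

*For average reward, this reads $4xy/(1-\alpha)^2\le1$. When (8) fails, $\theta=1-1/p$, where $p\in(1,2)$ is the unique solution of*

$$\gamma^p\Big[\alpha-x-y+\big(x^{1/p}+y^{1/p}\big)^p\Big]=1. \tag{9}$$

*In both cases, the exploration steps activate the two channels in the ratio $x^{1-\theta}:y^{1-\theta}$.*

For example, take average reward with $\alpha=.99$ and $x=y=.05$. Equation (9) gives $2^{p-1}=1.1$, so $\theta\approx.121$.

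For general designs, define

$$\operatorname{Ent}=\min_{w\in\operatorname{conv}\mathcal D,\ w>0}\ \sum_{i=1}^m\varepsilon_i\log\frac1{w_i}.$$

This is positive because $\mathbf 1\notin\operatorname{conv}\mathcal D$.

**Corollary 4** (Entropy law)**.** *Fix the strengths and the design, let $k=0$, and let $H\to\infty$ subject to (2). Then $1/\theta\sim H\operatorname{Ent}$. Suppose also that $H^4\le S\le e^{o(H)}$. For fixed $h\in(0,1/4)$, the least $n$ with $R_n(S)\le h$ satisfies*

$$\log\frac1{4h}-o(1)\ \le\ \frac{\log n}{H\operatorname{Ent}}\ \le\ \log\frac3h+o(1). \tag{10}$$

Write $\bar\varepsilon=\sum_{i\ge1}\varepsilon_i$. Suppose a graph with at least one edge records the pairs of channels that cannot run together, and $\mathcal D$ consists of its independent sets. Then $\operatorname{Ent}/\bar\varepsilon$ is the graph entropy of Körner (1973) at the distribution $(\varepsilon_i/\bar\varepsilon)$, in the polytope form of Csiszár et al. (1990). For the complete graph it is Shannon entropy. If instead the channels are equally strong and any $l<m$ may run together, symmetry and convexity give $\operatorname{Ent}=\bar\varepsilon\log(m/l)$.

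**Deployment decisions.** In both queue worlds, the baseline stays at level $0$ and has value $1/2$. Deployment is better in one world and worse in the other. Under the hypothesis of (6), with $\theta<1/2$, the margin is at least twice the right side of (6). Appendix A.2 shows that every $n$-transition experiment then makes the wrong choice with probability at least $1/4$ in one of the worlds.

## 5 Related Work

**Factorial evaluation.** The two-channel model, the bound (1), and the device of hiding a reward of unknown sign behind both channels come from Anonymous (2027). That paper explicitly leaves within-episode switching out of its data model. Rebello et al. (2023) evaluate combinations of sub-actions under product-form transitions and additive rewards, which make the action value decompose. An additive kernel gives no such decomposition. Farias et al. (2022) obtain second-order bias from Markovian A/B tests in which the target action is played.

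**Slow rates in off-policy evaluation.** The closest results are the lower bound of Hu and Wager (2023) for regenerative Markov decision processes and the matching upper bound of Mehrabi and Wager (2024). They fix a behavior policy, bound its action-probability ratio to the target by $e^{\zeta}$, and assume mixing time $t_0$. The resulting exponent is $\min\{1/2,1/(1+t_0\zeta)\}$. Their work shows that a resetting chain can slow estimation through a heavy-tailed occupancy ratio, and we use that mechanism.

Those theorems do not cover a target action of probability zero, and they do not optimize over adaptive experiments. Their formula, with $\zeta=\log2$ and $e^{-1/t_0}=\alpha$, agrees with Corollary 3 at $\gamma=1$, $x=y=\alpha/2$. It does not depend on the channel strengths, and in the example above it gives about $.014$ in place of $.121$. The contribution here is the exact dependence on strengths and design, proved against all adaptive experiments.

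**Standard tools.** Rényi moments and relative entropy are known to control importance sampling (Cortes et al., 2010; Chatterjee and Diaconis, 2018). Our Hölder step is a change of measure of that kind. We also use kernel splitting (Nummelin, 1978), exponential martingales for queues (Kingman, 1964), and Le Cam's two-point method.

## 6 Limitations and conclusion

The upper bound needs observed states, restarts, and known bounds on strength, mixing and nonadditivity. The lower bounds remain valid without these advantages but may then be loose. We do not determine the exponent outside (2) or when $S$ grows like a power of $n$. The polynomial factors in $\Delta$ are not optimized.

Within this scope, the fixed-arm impossibility result does not extend to switching, since the deployment value of every additive world becomes consistently estimable. What remains is a sample cost with exponent given by (4). Adaptivity does not improve that exponent, and at long horizons the cost is exponential.

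## AI use statement

A language model developed the results and wrote this paper. No simulations or machine verification were used.

## A COMPLETE PROOFS

Inequalities between vectors or matrices are entrywise, as are positive and negative parts. Measures are row vectors and functions are column vectors. We write $\operatorname{span}(v)=\max v-\min v$.

### A.1 THE EXPONENT AND ITS OPTIMALITY CONDITIONS

The point $(1/m,\dots,1/m)$ is feasible in (4), so $0\le\Phi(q)\le m^q-1$. Hence $F(q)\to\lambda<1$ as $q\downarrow0$. For $q\in[q_0,1]$ with $q_0>0$, every point with objective at most $m$ has coordinates at least $(1+m/\underline\varepsilon)^{-1/q_0}$. The minimum can thus be taken over a fixed compact set. It is attained, and $F$ is continuous on $(0,1]$.

Suppose $F(q_1)\le1$, with minimizer $w'$, and set $w'_0=1$. The function $q\mapsto\gamma\sum_{i=0}^m\varepsilon_i(\gamma/w'_i)^q$ is convex and dominates $F$. It equals $\lambda$ at $0$ and $F(q_1)$ at $q_1$. Therefore $F<1$ on $(0,q_1)$. When $F(1)>1$, the root in $(0,1)$ consequently exists and is unique.

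In the rest of the appendix, write $q=q_*$. For $a\in\mathcal D$, the derivative of the objective in (4) at $w$ in the direction $a-w$ is nonnegative. That is, $\sum_{i\ge1}\varepsilon_iw_i^{-1-q}(a_i-w_i)\le0$. Since $(1+q)\theta=q$, this gives

$$\sum_{i=0}^ma_i\varepsilon_i\zeta_i\ \le\ \sum_{i=0}^mw_i\varepsilon_i\zeta_i\ =\ \gamma\sum_{i=0}^m\varepsilon_i\zeta_i^\theta\ =\ F(q)\ \le\ 1. \tag{11}$$

Taking $a=e_i$, and noting that $\zeta_0\le1$, we obtain

$$\zeta_i\le1/\underline\varepsilon,\qquad \gamma/w_i\le\max\{1,\zeta_i\}\le1/\underline\varepsilon\qquad(0\le i\le m). \tag{12}$$

### A.2 LOWER BOUNDS

*Proof of (6) when $\theta<1/2$.* Here $F(q)=1$, and the hypothesis on $S$ gives $\eta H\le1$. The queue kernels of Section 3 are affine in $a$. Changing $a_i$ moves mass at most $\varepsilon_i$ in each row. Every row gives mass at least $1-\alpha$ to level $0$. Both worlds are therefore admissible and additive.

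**Experiments rarely overflow.** Run any experiment in both worlds with the same labels and private randomness. The observations agree until the first overflow. Let $Y_t$ be the level after $t$ transitions, frozen at its value $s+b_i\ge L$ at the first overflow. Put $Z_t=e^{\eta Y_t}$.

Before overflow, drawing label $i$ gives $Z_{t+1}\le1+a_i\zeta_iZ_t$, because $e^{\eta b_i}\le\zeta_i$ and a restart can only lower the level. Drawing no label gives $Z_{t+1}=1$. The arm is chosen before the label, so (11) implies $\mathbb EZ_{t+1}\le1+\mathbb EZ_t$. Overflow forces $Z_n\ge e^{\eta L}=4n$. Hence

$$\Pr(\text{overflow within }n\text{ transitions})\le\frac{n+1}{4n}\le\frac12. \tag{13}$$

**Deployment overflows often.** Write $Q(s,\cdot)=\alpha N(s,\cdot)+(1-\alpha)\delta_0$. The kernel $N$ draws a label $I$ with $\Pr(I=i)=\varepsilon_i/\alpha$, and it makes $\pm$ absorbing. By (3), $d=(1-\lambda)\sum_t\lambda^t\delta_0N^t$. The overflow state therefore has mass $D=\mathbb E\lambda^\tau$, where $\tau$ is the overflow time under $N$ and $\lambda^\infty=0$. The two deployment values are $(1\pm D)/2$.

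Let $\xi=e^{\eta b_I}\ge e^{-\eta}\zeta_I$. From (11), $F(q)=1$, and $\lambda\le e^{-1/H}$,

$$\mathbb E\xi^\theta\ge e^{-\theta\eta}/\lambda\ge\lambda^{-(1-\theta\eta H)}.$$

Set $\theta'=\theta/(1-\theta\eta H)$. Jensen's inequality gives $\mathbb E\xi^{\theta'}\ge1/\lambda$. Since $\theta\le1/2$ and $\eta H\le1$, we also have $\theta'\le\theta(1+\eta H)\le2\theta$.

Define $Z_t$ as above for the $N$-chain. Before overflow, $Z_{t+1}$ is at least $Z_t$ times a fresh copy of $\xi$. Thus $\lambda^{t\wedge\tau}Z_{t\wedge\tau}^{\theta'}$ is a submartingale starting at one. By (12), $Z_{t\wedge\tau}\le4n/\underline\varepsilon$. Bounded convergence gives $1\le D\,(4n/\underline\varepsilon)^{\theta'}$, and so

$$D\ \ge\ \underline\varepsilon^{2\theta}(4n)^{-\theta(1+\eta H)}=\left(\frac{\underline\varepsilon^2}{4n}e^{-H\ell^2/L}\right)^\theta.$$

By (13), the estimator gives the same output in both worlds with probability at least $1/2$. On that event its two errors sum to at least $D$. One of the two risks is thus at least $D/4$, which proves (6). On the same event, any deployment decision is wrong in one world. This proves the decision claim of Section 4. □

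*Proof of (6) when $\theta=1/2$.* Use two states of rewards $0$ and $1$, starting from the first. Let every row of every arm be $(\frac12\mp u,\frac12\pm u)$, where $u=1/(8\sqrt n)$. The values are $\gamma(\frac12\pm u)$, and every experiment observes $n$ independent coin tosses. The relative entropy per toss is at most $4u^2/(\frac14-u^2)\le18u^2$. By Pinsker's inequality, the data laws are within $3/8$ in total variation. Hence

$$R_n(S)\ge\gamma u\,(1-\tfrac38)\ge\frac{\gamma}{16\sqrt n}. \tag{14}$$

This implies (6). The bound (14) holds for all parameters and all $S\ge2$. □

*Proof of the lower bound in (5).* Use states $o,+,-$ of rewards $1/2,1,0$. Under every arm other than $\mathbf 1$, stay put with probability $\alpha$ and otherwise move to $o$. Under $\mathbf 1$, also transfer mass $k$ from $o\to o$ to $o\to+$ in one world and to $o\to-$ in the other. By (2), both worlds are admissible. They have identical permitted kernels.

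By (3), the mass $D$ of the signed state solves $D=\gamma k(1-D)+\lambda D$. So $D=\gamma kH/(1+\gamma kH)$, and the risk is at least $D/2\ge\frac14\min\{1,\gamma kH\}$. □

### A.3 ADDITIVITY FORCES COVERAGE

Fix an arbitrary world.

**Lemma 5** (Channel decomposition)**.** *There are nonnegative matrices $C_0,\dots,C_m$ such that $C_i$ has row sums at most $\varepsilon_i$ for $i\ge1$, and*

$$Q\le\sum_{i=0}^mC_i+K^+,\qquad P_a\ge\sum_{i=0}^ma_iC_i\quad(a\ne\mathbf 1).$$

*The row sums of $K^+$ are at most $k$.*

*Proof.* Put $\bar Q=P_0+\sum_iA_i$. At entries where $\bar Q\le0$, set every $C_i$ to zero. At the other entries, set $C_0=P_0-\sum_iA_i^-$ and $C_i=A_i^+$.

At such an entry, $C_0$ equals $P_0+\sum_ia_iA_i$ for the arm that activates exactly the channels with $A_i<0$ there. This is an entry of some $P_a$ or a positive entry of $\bar Q$, so it is nonnegative.

Now $\sum_iC_i=\bar Q^+$ and $Q=\bar Q+K$ give the first inequality. The second follows from $a_iA_i\ge a_iA_i^+-A_i^-$ where $\bar Q>0$, and from $P_a\ge0$ elsewhere. Finally, $A_i=P_{e_i}-P_0$ and $K$ have zero row sums. Their positive parts thus have row sums at most $\varepsilon_i$ and $k$. □

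Let $P_w=P_0+\sum_iw_iA_i$ be the kernel of a random permitted arm with mean $w$. Lemma 5 and (12) give

$$P_w\ge\sum_{i=0}^mw_iC_i,\qquad \gamma Q\le P_w/\underline\varepsilon+\gamma K^+. \tag{15}$$

**Splitting the deployment kernel.** The measure $\min\{Q(s,\cdot),Q(o,\cdot)\}$ has mass at least $1-\alpha$. Choose a submeasure $O(s,\cdot)$ of mass exactly $1-\alpha$. Define stochastic matrices

$$N=(Q-O)/\alpha,\qquad G(s,\cdot)=H\big[(1-\gamma)\delta_o+\gamma O(s,\cdot)\big],\qquad \Pi=(1-\lambda)(I-\lambda N)^{-1}.$$

Then

$$(1-\gamma)\delta_o+\gamma Q(s,\cdot)=\lambda N(s,\cdot)+(1-\lambda)G(s,\cdot). \tag{16}$$

With $\rho=dG$, equations (3) and (16) yield $d=\rho\Pi$. Since $O(s,\cdot)\le Q(o,\cdot)$, (15) gives

$$\rho\le(H/\underline\varepsilon)(\delta_o+\delta_oP_w)+\gamma HK^+(o,\cdot). \tag{17}$$

Let $X_t$ be the $N$-chain with initial law $\rho$, and let $\tau_B$ be its first time $t\ge0$ in a set $B$. For an integer $T\ge1$, let $\mu=\sum_{t=0}^T\delta_oP_w^t$.

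**Lemma 6** (Power-law coverage)**.** *For every set $B$ of states,*

$$\mathbb E\lambda^{\tau_B}\le\big(2H\mu(B)/\underline\varepsilon\big)^\theta+2\gamma kH+\lambda^T.$$

*Proof.* We first show that every function $f$ with values in $[0,1]$ satisfies

$$\lambda N(f^\theta)\le(P_wf)^\theta+\gamma k. \tag{18}$$

Since $\alpha N\le Q$, scaling the entries in Lemma 5 gives $\alpha N=\sum_iC_i'+K'$ with $0\le C_i'\le C_i$ and $0\le K'\le K^+$. Fix a row, and let $c_i$ be the mass of $C_i'$ in that row. Then $\sum_ic_i\le\alpha$ and $c_i\le\varepsilon_i$ for $i\ge1$. Hence $\sum_ic_iw_i^{-q}\le\alpha+\Phi(q)$.

Write $f^\theta=w_i^{-\theta}(w_if)^\theta$. Hölder's inequality and (15) give, in this row,

$$\sum_iC_i'(f^\theta)\le\Big(\sum_ic_iw_i^{-q}\Big)^{1-\theta}\Big(\sum_iw_iC_i'f\Big)^\theta\le[\alpha+\Phi(q)]^{1-\theta}(P_wf)^\theta.$$

As $\gamma[\alpha+\Phi(q)]^{1-\theta}=F(q)^{1-\theta}\le1$ and $K'(f^\theta)\le k$, this proves (18).

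Let $h_t(s)=\mathbb E_s[\lambda^{\tau_B};\tau_B<t]$ for the $N$-chain. Let $f_t(s)$ be the probability that the $P_w$-chain from $s$ visits $B$ before time $t$. We claim that $h_t\le f_t^\theta+\gamma kH$. Both functions vanish at $t=0$, and both equal one on $B$ for $t\ge1$. Off $B$, induction and (18) give

$$h_{t+1}=\lambda Nh_t\le(P_wf_t)^\theta+\gamma k+\lambda\gamma kH=f_{t+1}^\theta+\gamma kH.$$

By (17), $\rho=\rho_1+\rho_2$ for nonnegative measures with $\rho_1\le(H/\underline\varepsilon)(\delta_o+\delta_oP_w)$ and with $\rho_2$ of mass at most $\gamma kH$. The measure $\rho_1$ has mass at most one, so concavity gives $\rho(f_T^\theta)\le(\rho_1f_T)^\theta+\gamma kH$. The union bound $f_T(s)\le\sum_{t<T}P_w^t(s,B)$ gives $\rho_1f_T\le2H\mu(B)/\underline\varepsilon$. Finally, $\mathbb E\lambda^{\tau_B}\le\rho h_T+\lambda^T$. □

### A.4 FROM ROW ERRORS TO VALUE ERROR

The usual simulation lemma would leave a factor $H$ outside the power $\theta$. The following stopped version avoids it.

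**Lemma 7** (Stopped value comparison)**.** *Let $Q'$ be stochastic with Dobrushin coefficient at most $\alpha$, and define $d',j'$ by (3) with $Q'$. Suppose $\operatorname{TV}(Q(s,\cdot),Q'(s,\cdot))\le2k+\psi(s)/H$ for all $s$, where $\psi\ge0$. Then*

$$|j-j'|\le2\gamma kH+\min\left\{d\psi,\ \ 2\int_0^1\mathbb E\lambda^{\tau_{\{\psi>u\}}}\,du\right\}.$$

*Proof.* Define $v(s)=\sum_{t\ge0}\gamma^t[(Q'^tr)(s)-(Q'^tr)(o)]$. Since $\operatorname{span}(Q'^tr)\le\alpha^t$, the series converges, $v(o)=0$, and $\operatorname{span}(v)\le H$. Shifting the series shows that $r+\gamma Q'v-v$ is constant. Multiplying by $d'$ identifies the constant as $j'$.

Put

$$g=\gamma(Q-Q')v=r-j'+\gamma Qv-v.$$

Then $dg=j-j'$ and $|g|\le2\gamma kH+\psi$. This proves the first bound.

By (16) and $v(o)=0$, we have $\gamma Qv=\lambda Nv+(1-\lambda)Gv$. Therefore

$$\Pi g=\Pi r-j'+(1-\lambda)(\Pi Gv-v).$$

Both $\Pi$ and $\Pi G$ are stochastic, so $|\Pi g|\le1+(1-\lambda)\operatorname{span}(v)\le2$.

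Let $\sigma$ be independent of $X$, with $\Pr(\sigma\ge t)=\lambda^t$ for integers $t\ge0$. Then $X_\sigma$ has law $\rho\Pi=d$. Let $\tau=\tau_{\{\psi>1\}}$. The strong Markov property and the memorylessness of $\sigma$ give

$$j-j'=\mathbb E[g(X_\sigma);\sigma<\tau]+\mathbb E[(\Pi g)(X_\tau);\sigma\ge\tau].$$

Hence $|j-j'|\le2\gamma kH+2\,\mathbb E\min\{1,\max_{t\le\sigma}\psi(X_t)\}$. The maximum exceeds $u$ with probability $\mathbb E\lambda^{\tau_{\{\psi>u\}}}$. Integrating over $u\in(0,1)$ gives the second bound. □

### A.5 THE EXPERIMENT AND ITS RISK

*Proof of the upper bound in (5).* We may assume $\Delta\le1$, since the claim is otherwise trivial. Set

$$T=\lceil H\log n\rceil,\qquad n_0=\Big\lfloor\frac{n}{(m+1)(T+1)^2}\Big\rfloor,\qquad \Lambda=S+\log\big(2(m+1)Sn\big).$$

Then $T+1\le2H\ell$ and $\Delta\le1$ imply $n_0\ge1$. Moreover,

$$n_0\ge\frac{n}{12mH^2\ell^2},\qquad \Lambda\le3mS\ell,\qquad \lambda^T\le\frac1n. \tag{19}$$

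**Sampling.** For each $t\in\{0,\dots,T\}$ and each probe arm $a\in\{0,e_1,\dots,e_m\}$, run $n_0$ independent episodes. Each starts at $o$, takes $t$ steps with independent permitted arms of mean $w$, and then takes one step under $a$. Record only this last transition. The total number of transitions is at most $n$.

Let $M_a(s)$ count the recorded transitions from $s$ under $a$. It is a sum of independent Bernoulli variables with mean $n_0\mu(s)$. Let $\hat P_a(s,\cdot)$ be the empirical law of their successors, and put $\beta_a(s)=\min\{1,\sqrt{\Lambda/(2M_a(s))}\}$. If $M_a(s)=0$, use any distribution and $\beta_a(s)=1$.

Given their starting states, the recorded successors are independent. Hoeffding's inequality and a union bound over subsets of states give $\operatorname{TV}(\hat P_a(s,\cdot),P_a(s,\cdot))\le\beta_a(s)$, except with probability $2^Se^{-\Lambda}$. If $n_0\mu(s)\ge8\Lambda$, Chernoff's bound gives $M_a(s)\ge n_0\mu(s)/2$, except with probability $e^{-\Lambda}$. Otherwise we use $\beta_a(s)\le1$. With probability at least $1-1/n$, all states and probe arms therefore satisfy

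$$\operatorname{TV}(\hat P_a(s,\cdot),P_a(s,\cdot))\le\beta_a(s),\qquad \mu(s)\beta_a(s)^2\le8\Lambda/n_0. \tag{20}$$

**Fitting.** Put $\hat Q=\sum_i\hat P_{e_i}-(m-1)\hat P_0$ and $\beta=\sum_i\beta_{e_i}+(m-1)\beta_0$. Find a stochastic matrix $Q'$ with Dobrushin coefficient at most $\alpha$ and

$$\tfrac12\|Q'(s,\cdot)-\hat Q(s,\cdot)\|_1\le k+\beta(s)\quad\text{for all }s.$$

This is a linear feasibility problem of size polynomial in $S$. Report the value $j'$ of $Q'$, or $1/2$ if there is no solution.

**Error.** On the event (20), $Q$ is feasible. Lemma 7 then applies with $\psi=2H\beta$, and

$$\frac{2H}{\underline\varepsilon}\sum_s\mu(s)\psi(s)^2\ \le\ \Xi:=\frac{256\,m^2H^3S\Lambda}{\underline\varepsilon\,n_0}. \tag{21}$$

By (19), $1/n\le\Xi\le\Delta/\ell^2\le1$. Markov's inequality and Lemma 6 give

$$\mathbb E\lambda^{\tau_{\{\psi>u\}}}\le\min\{1,\sqrt\Xi/u\}^{2\theta}+2\gamma kH+1/n,$$

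where the expectation is over $X$ with the data fixed. Since $2\theta\le1$, Jensen's inequality yields

$$\int_0^1\min\{1,\sqrt\Xi/u\}^{2\theta}\,du\le\Big[\sqrt\Xi\,\big(1+\log(1/\sqrt\Xi)\big)\Big]^{2\theta}\le(\Xi\ell^2)^\theta\le\Delta^\theta.$$

Thus $|j-j'|\le6\gamma kH+2\Delta^\theta+2/n$ on the event (20). Its complement adds at most $1/n$ to the risk. Finally, $3/n\le\Delta\le\Delta^\theta$. This completes the proof of Theorem 1. □

### A.6 PROOFS OF THE COROLLARIES

*Proof of Corollary 2.* In the first regime, $\Delta=n^{-1+o(1)}$, eventually $S\ge2+H\ell$, and $H\ell^2/(S-2)=o(\log n)$. Theorem 1 gives the claim.

In the second regime, (14) is the lower bound. For the upper bound, use the same experiment and take $n$ large enough that $S\le T$ and $\Delta\le1$. By loop erasure, every walk is a self-avoiding path of some length $l<S$ with a closed walk inserted at each of its $l+1$ vertices. Under the edge weights $\lambda N$, the closed walks at any vertex have total weight at most $H$. Therefore $\Pi\le\sum_{l<S}(H\lambda N)^l$.

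As $k=0$, (15) gives $\lambda N\le P_w/\underline\varepsilon$. Together with (17), this implies

$$d=\rho\Pi\le2(H/\underline\varepsilon)^S\mu.$$

On the event (20), Lemma 7, Cauchy–Schwarz and (21) give

$$|j-j'|\le d\psi\le\sqrt{(H/\underline\varepsilon)^S\,\Xi}=n^{-1/2+o(1)}.$$

The complementary event contributes at most $1/n$. □

*Proof of Corollary 3.* Here $\operatorname{conv}\mathcal D=\{w\ge0:w_1+w_2\le1\}$. For $p>1$, the convex function $xw_1^{1-p}+yw_2^{1-p}$ is minimized on $w_1+w_2=1$, at $w_1:w_2=x^{1/p}:y^{1/p}$. Hence $\Phi(p-1)=(x^{1/p}+y^{1/p})^p-x-y$, and in particular $\Phi(1)=2\sqrt{xy}$. Condition (8) is $F(1)\le1$, and (9) is $F(p-1)=1$. In both cases $1/(1+q_*)=1-\theta$. □

*Proof of Corollary 4.* The inequality $e^u-1\ge u$ gives $\Phi(t)\ge t\operatorname{Ent}$ for $t>0$. Substituting the minimizer that defines $\operatorname{Ent}$ gives $\Phi(t)\le t\operatorname{Ent}+O(t^2)$.

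As $H\to\infty$, both $\gamma$ and $\alpha$ tend to one. Eventually $F(1)>1$, so $F(q)=1$. Because $1-\gamma\le1/H$, this equation can be written as

$$\gamma\Phi(q)=1/H+(\gamma^{-q}-1)=(1+O(q))/H.$$

It follows that $q\to0$ and $\theta\sim q\sim1/(H\operatorname{Ent})$.

Fix $c>0$ and take $n=\lceil(3/h)^{(1+c)/\theta}\rceil$. Then $n\Delta=e^{o(H)}$, so $3\Delta^\theta\le h$ for large $H$. Letting $c\downarrow0$ proves the upper bound in (10).

In particular, the least sufficient $n$ has $\ell=O(H)$. Since $S\ge H^4$, the bound (6) applies at this $n$ and its exponential factor tends to one. Hence $4h\ge(c'/n)^\theta$ for a constant $c'>0$ independent of $H$. Taking logarithms proves the lower bound. □
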